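# Distribution-free improvement of Student's predictive density and a complete class theorem for cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract** Student's predictive density is the best invariant predictive density for a normal distribution with unknown mean and variance. For every dimension $d\ge1$ and training size $n\ge2$, we give a closed-form predictive density whose leave-one-out logarithmic score is strictly larger on every nondegenerate data set. Its Kullback–Leibler risk is therefore smaller under every absolutely continuous exchangeable law for which the risk is finite. The result extends to linear regression with exchangeable cases, and with three or more coefficients the gain can be made of James–Stein size. We also determine all positive, permutation symmetric predictive densities on $\mathbb R^d$ whose leave-one-out score cannot be improved almost everywhere. They are the conditionals of possibly improper symmetric densities with a recurrent Gibbs sampler, and they form a complete class. None of them is location-scale invariant.

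**Keywords** Complete class · Cross-validation · Exchangeability · Kullback–Leibler divergence · Multivariate t-distribution · Recurrence · Stein phenomenon

## 1 Introduction

Let $X_1,\dots,X_n$ be observed random vectors in $\mathbb R^d$, where $n\ge2$. Put $N=n+1$, and let $X_N$ be a vector to be predicted. All predictive densities in this paper are symmetric in the observed vectors. We write $x=(x_1,\dots,x_N)$, and $x_{-i}$ for $x$ with $x_i$ deleted. The advantage of a predictive density $q$ over another, $p$, is

$$\Delta(q,p)=E\log\frac{q(X_N|X_{-N})}{p(X_N|X_{-N})}.$$

This is the Kullback–Leibler risk of $p$ minus that of $q$ whenever the risks are finite.

In the model $N_d(\mu,\sigma^2I_d)$, the benchmark is Student's predictive density $\hat p_R$, obtained from the right invariant prior $d\mu\,d\sigma/\sigma$. It is best invariant and minimax (Liang and Barron 2004). Following the result of Komaki (2001) for known $\sigma$, Kato (2009) proved that $\hat p_R$ is dominated for $d\ge3$ by the Bayesian predictive density $\hat p_{LT}$ based on $\|\mu\|^{2-d}d\mu\,d\sigma/\sigma$. In lower dimensions, Komaki (2007) obtained asymptotic improvements. Boisbunon and Maruyama (2014) obtained exact ones for $n=2$ and conjectured inadmissibility for all $n$. For $d\ge3$, Fourdrinier et al. (2019) extended Kato's theorem to scale mixtures of normal laws, and found other improvements valid when the whole sample is spherically symmetric.

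These results all require the model, or at least its spherical symmetry, to be correct. The requirement matters: we shall see that $\hat p_{LT}$ can be worse than $\hat p_R$ for independent and identically distributed (i.i.d.) nonnormal data. This raises the question whether $\hat p_R$ can be improved without trusting the model.

We show that it can. Consider the difference of leave-one-out logarithmic scores (Geisser and Eddy 1979),

$$\Gamma(q,p)(x)=\frac1N\sum_{i=1}^N\log\frac{q(x_i|x_{-i})}{p(x_i|x_{-i})}.\tag{1}$$

For exchangeable data, $\Delta=E\,\Gamma$ whenever $\Delta$ is defined. Let $\bar x$ be the mean of all $N$ vectors. We construct an explicit density $\hat p_D$ such that

$$\Gamma(\hat p_D,\hat p_R)(x)\ \ge\ \frac{d}{4N^2}\,\frac{\sum_i\|x_i-\bar x\|^2}{\sum_i\|x_i\|^2}\tag{2}$$

for every $d\ge1$ and every $x$ in which no $n$ of the vectors coincide. Taking expectations under a normal law proves the conjecture of Boisbunon and Maruyama, but (2) can be integrated against any exchangeable law with a density. We prove it in the general linear model (Theorem 1). With three or more regression coefficients, a second density guarantees a gain of James–Stein size (Theorem 2).

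We then ask which predictive densities admit an improvement of this kind. Theorem 3 gives a necessary and sufficient condition for all positive predictive densities on $\mathbb R^d$, Bayesian or not, with no smoothness or moment assumptions.

Several ideas are borrowed. Leave-one-out inequalities, and predictors that add the candidate value to the sample, were used by Forster and Warmuth (2002) and Mourtada and Gaïffas (2022) to bound excess risk under misspecification. Those bounds allow a positive excess over the best member of a model, whereas ours give strict domination of a given procedure. Our basic inequality is a deterministic counterpart of the risk identity of Stein (1981). The connection between admissibility and recurrence is due to Brown (1971) and Eaton (1992). For prediction within parametric models it has been pursued by Takanashi and McAlinn (2023) and Li and Komaki (2026).

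Section 2 states the results. Section 3 develops a change of variables inequality and uses it to prove Theorems 1 and 2. Section 4 proves Theorem 3 and its corollary.

## 2 Main results

### 2.1 Student's predictive density in the linear model

Attach to each response $x_i\in\mathbb R^d$ a covariate matrix $Z_i\in\mathbb R^{d\times r}$, where $1\le r<nd$. The working model is $x_i\sim N_d(Z_i\beta,\sigma^2I_d)$. It serves only to define the predictive densities. These may depend on all of $Z_1,\dots,Z_N$, and symmetry now refers to the observed cases $(Z_j,x_j)$. The setting of Sect. 1, with $Z_i=I_d$ and $r=d$, will be called the *mean model*.

A data set is *nondegenerate* if every $n$ of its cases have a design of rank $r$ and a positive residual sum of squares. In the mean model this says that no $n$ of the vectors coincide.

Regard $x$ as a vector in $\mathbb R^{Nd}$. Let $H$ be the orthogonal projection onto the column space of the full design, with diagonal $d\times d$ blocks $H_{ii}$. Put

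$$u=Hx,\qquad e=x-u,\qquad S=\|e\|^2,\qquad k=Nd-r.$$

The Bayesian predictive density based on $d\beta\,d\sigma/\sigma$ is

$$\hat p_R(x_i|x_{-i})=\frac{S(x)^{-k/2}}{\int S(x)^{-k/2}\,dx_i}.\tag{3}$$

Let $\hat\beta_{-i}$ and $S_{-i}$ be the least squares estimate and the residual sum of squares without case $i$. Then

$$S=S_{-i}+(x_i-Z_i\hat\beta_{-i})'(I_d-H_{ii})(x_i-Z_i\hat\beta_{-i}),$$

where $I_d-H_{ii}$ is positive definite. Thus (3) is a multivariate t-density with $nd-r$ degrees of freedom.

Before improving on $\hat p_R$, we show that Kato's improvement depends on the model.

**Proposition 1** *In the mean model with $d\ge3$ and $n\ge2$, there is an i.i.d. law with a bounded, compactly supported density under which $\Delta(\hat p_{LT},\hat p_R)<0$.*

*Proof* Put $s=S/\|x\|^2$ and $s_{-i}=S_{-i}/\|x_{-i}\|^2$. Let $\Psi_l$ be the distribution function of $Beta(d/2-1,ld/2)$. By Kato (2009, Sect. 3.2),

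$$\log\frac{\hat p_{LT}(x_i|x_{-i})}{\hat p_R(x_i|x_{-i})}=(d-2)\log\frac{\|\bar x_{-i}\|}{\|\bar x\|}+\log\Psi_n(1-s)-\log\Psi_{n-1}(1-s_{-i}).$$

Take $x_i=(t+z_i)\theta$, where $\theta$ is a unit vector, $|z_i|\le1$ and $t\to\infty$. The last two terms are $O(t^{-3})$. Since $\bar x_{-i}=\bar x-e_i/n$ and $\sum_ie_i=0$, we get, uniformly in the $z_i$,

$$\Gamma(\hat p_{LT},\hat p_R)=-\frac{(d-2)S}{2Nn^2t^2}+O(t^{-3}).$$

For independent uniform $z_i$ and large $t$, this has negative expectation. The right side of Kato's formula is continuous when all $x_i$ lie near the segment. Hence the expectation remains negative for the uniform law on a thin tube around it. □

### 2.2 Improved prediction

Let $V(x)=(V_1(x),\dots,V_N(x))$ be a smooth vector field on $\{S>0\}$, and let $\partial_iV_i$ be the Jacobian matrix of $V_i$ with respect to $x_i$. Define

$$\hat p_V(x_i|x_{-i})=\hat p_R\{x_i+V_i(x)\,|\,x_{-i}\}\,\det\{I_d+\partial_iV_i(x)\}.\tag{4}$$

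The field is computed from all $N$ responses, including the value at which the density is evaluated. For the two fields below, (4) integrates to one and is symmetric in the observed cases.

**Theorem 1** *Let $d\ge1$, $n\ge2$ and $1\le r<nd$. Let $\hat p_D$ be given by (4) with*

$$V(x)=\frac{r}{2Nd}\,s\,x,\qquad s=\frac{S}{\|x\|^2}.$$

*Then $\hat p_D$ is a predictive density, and on every nondegenerate data set*

$$\Gamma(\hat p_D,\hat p_R)\ge\frac{r^2s}{4N^2d}>0.$$

In the mean model this is (2). Written in terms of the observed sample $x_{(n)}=(x_1,\dots,x_n)$ and its mean $\bar x_n$, the density is

$$\hat p_D(y|x_{(n)})=\{1+a(y)\}^{d-1}\{1+a(y)+y'\nabla a(y)\}\ \hat p_R\big[\{1+a(y)\}y\,\big|\,x_{(n)}\big],$$

$$a(y)=\frac{\sum_{j\le n}\|x_j-\bar x_n\|^2+\frac nN\|y-\bar x_n\|^2}{2N\big(\sum_{j\le n}\|x_j\|^2+\|y\|^2\big)}.$$

For example, if $d=1$ and $x=(-1,0,1)$, then $\Gamma=\log\frac76-\frac23\log\frac{127}{108}\approx0.046$, and the bound is $1/36$.

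For the second construction, let

$$F=\frac{\|u\|^2/r}{S/k},\qquad h=\max_i\|H_{ii}\|.$$

These are the F-statistic for $\beta=0$ and the largest leverage. Matrix norms without a subscript are operator norms.

**Theorem 2** *Let $n\ge2$ and $3\le r<nd$. Let $\hat p_S$ be given by (4) with*

$$V(x)=\frac{r-2}{rG}\,u,\qquad G=F+4h+\frac{16h(F+r)}{k}.$$

*Then $\hat p_S$ is a predictive density, and on every nondegenerate data set*

$$\Gamma(\hat p_S,\hat p_R)\ge\frac{(r-2)^2}{2NrG}>0.$$

The coefficient of $u$ is the James–Stein factor $(r-2)/(rF)$ with a correction for leverage.

**Corollary 1** *Suppose that the cases $(Z_i,X_i)$, $1\le i\le N$, are exchangeable and almost surely nondegenerate. Under the conditions of Theorems 1 and 2, respectively,*

$$\Delta(\hat p_D,\hat p_R)\ge\frac{r^2}{4N^2d}E(s)>0,\qquad \Delta(\hat p_S,\hat p_R)\ge\frac{(r-2)^2}{2Nr}E(G^{-1})>0.$$

*Proof* The proofs in Sect. 3 show that both log ratios are bounded in absolute value by $(k+d)\log2$. The terms of (1) are therefore integrable, and by exchangeability they have the same mean. □

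The regression function need not be linear, and the errors may be heteroscedastic, skewed or without moments. For a fixed nonexchangeable design, the guarantee concerns the average (1), and not each design point separately. In the normal mean model, Corollary 1 shows that $\hat p_D$ is minimax, and so is $\hat p_S$ when $d\ge3$.

### 2.3 Size of the improvement

We consider the mean model, first with $n$ large and then with $d$ large.

**Corollary 2** *Let $d\ge3$, and let the $X_i$ be i.i.d. with a density, mean zero and finite covariance matrix $\Sigma$. Then*

$$\liminf_{n\to\infty}\,n\,\Delta(\hat p_S,\hat p_R)\ge\frac{d-2}{2}.$$

*Proof* Here $h=1/N$ and $F=nN\|\bar x\|^2/S$. Hence $G$ converges in law to $\sum_j\lambda_jW_j$, where the $\lambda_j$ are the eigenvalues of $\Sigma/\operatorname{tr}\Sigma$ and the $W_j$ are independent $\chi^2_1$ variables. The function $E(\sum_j\lambda_jW_j)^{-1}$ is convex and symmetric in $\lambda$. It is therefore smallest at $\lambda_j=1/d$, where it equals $d/(d-2)$. Apply Corollary 1 and Fatou's lemma. □

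Under normality, the entire risk of $\hat p_R$ is $(d+1)/(2n)+o(1/n)$. At $\mu=0$, the density $\hat p_S$ thus removes asymptotically at least the fraction $(d-2)/(d+1)$ of that risk.

The gain in Theorem 1 can also be used to protect another predictive density, such as $\hat p_{LT}$.

**Corollary 3** *In the mean model, let $q_0$ be any predictive density. Put $q=(1-\varepsilon)\hat p_D+\varepsilon q_0$, where, given $x_{-i}$,*

$$\varepsilon=1-\exp\{-d\,s_{-i}/(24N^2)\},\qquad s_{-i}=S_{-i}/\|x_{-i}\|^2.$$

*Then $\Gamma(q,\hat p_R)\ge ds/(8N^2)$ on every nondegenerate data set. Under $N_d(\mu,\sigma^2I_d)$ with $(n-1)d>2$, the risk of $q$ exceeds that of $q_0$ by at most*

$$\frac{24N^2}{d}\left\{1+\frac{d+n\|\mu\|^2/\sigma^2}{(n-1)d-2}\right\}.$$

*Proof* We have $\bar x=\bar x_{-i}+e_i/n$, $\|e_i\|^2\le nS/N$ and $S\ge S_{-i}$. Hence

$$\frac1s-1=\frac{N\|\bar x\|^2}{S}\le\frac{2N}{n}\Big(\frac1{s_{-i}}-1\Big)+\frac2n\le\frac3{s_{-i}}-2,$$

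so $s_{-i}\le3s$. The first assertion follows from $q\ge(1-\varepsilon)\hat p_D$ and (2). For the second, use $q\ge\varepsilon q_0$ and $-\log(1-e^{-t})\le1/t$. The expression in braces is $E(1/s_{-N})$. □

For fixed $n$ and $\|\mu\|^2/\sigma^2=O(d)$, the cost of the distribution-free guarantee in the normal model is therefore $O(1/d)$.

### 2.4 Predictive densities that cannot be improved

We now drop the covariates and the normal working model. Let $\mathcal P$ be the class of measurable, strictly positive predictive densities on $\mathbb R^d$ that are symmetric in the $n$ observed vectors. Densities that agree Lebesgue almost everywhere (a.e.) are identified. Write $p_i(x)=p(x_i|x_{-i})$ and

$$P_i\varphi=\int\varphi\,p_i\,dx_i,\qquad P=\frac1N\sum_{i=1}^NP_i.$$

The operator $P$ is the Gibbs sampler that deletes a random observation and redraws it from $p$.

**Definition 1** Let $p,q\in\mathcal P$.

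- $q$ *improves* $p$ if $\Gamma(q,p)\ge0$ a.e., with strict inequality on a set of positive measure. If no such $q$ exists, $p$ is *unimprovable*.
- $p$ is *compatible* with a measurable function $m:\mathbb R^{Nd}\to(0,\infty)$ if $p_i=m/\int m\,dx_i$ a.e. for every $i$.
- Such an $m$ is *recurrent* if, with $dM=m\,dx$, there are $\varphi_j\in L^2(M)$ such that $0\le\varphi_j\le1$, $\varphi_j\to1$ a.e. and $\mathcal E(\varphi_j)\to0$, where

$$\mathcal E(\varphi)=\frac1N\sum_i\int(\varphi-P_i\varphi)^2dM.$$

The last condition is the usual Dirichlet form criterion for recurrence of $P$ (Fukushima et al. 2011, Sect. 1.6). The measure $M$ may be infinite.

The ratio of two functions compatible with $p$ is free of each $x_i$, and hence constant. So $m$ is unique up to a constant factor. Applying this to transpositions of the coordinates shows that $m$ is symmetric.

**Theorem 3** *Let $p\in\mathcal P$.*

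(i) *$p$ is unimprovable if and only if it is compatible with a recurrent $m$.*

(ii) *Otherwise there is an unimprovable $q\in\mathcal P$ with $\Gamma(q,p)>0$ a.e.*

Thus the conditionals of recurrent symmetric densities form the minimal complete class in $\mathcal P$ for leave-one-out comparison. Proper Bayesian predictive densities in $\mathcal P$ belong to this class, since one can take $\varphi_j=1$.

In case (ii), the mixture $(p+q)/2$ also has $\Gamma>0$ a.e., and its log ratio to $p$ is bounded below. It therefore has smaller risk than $p$ under every absolutely continuous exchangeable law for which $p$ has finite risk.

**Corollary 4** *Let $p\in\mathcal P$ be location-scale invariant, that is, $b^dp(by+a|bx_{(n)}+a)=p(y|x_{(n)})$ for all $a\in\mathbb R^d$ and $b>0$. Then there is $q\in\mathcal P$ with $\Gamma(q,p)>0$ a.e.*

This applies, for instance, to every Gaussian kernel density estimator whose bandwidth is symmetric, translation invariant and scale equivariant. Unlike Theorems 1 and 2, these general results give no rate for the gain.

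## 3 Proofs of Theorems 1 and 2

### 3.1 A change of variables inequality

**Lemma 1** *Suppose that $x_i\mapsto x_i+V_i(x)$ is a diffeomorphism of $\mathbb R^d$ with positive Jacobian whenever $S_{-i}>0$. Then (4) is a probability density in $x_i$, and on nondegenerate data sets*

$$N\,\Gamma(\hat p_V,\hat p_R)\ge\sum_i\log\det(I_d+\partial_iV_i)-\frac{k\,e'V}{S}-\frac{k\|V\|^2}{2S}.\tag{5}$$

*If also $\|V_i\|\le\sqrt S/2$ and the determinant lies in $[2^{-d},2^d]$, then $|\log(\hat p_V/\hat p_R)|\le(k+d)\log2$.*

*Proof* The first assertion is the change of variables formula. Let $S_i^*$ be the residual sum of squares after $x_i$ alone is replaced by $x_i+V_i$. Then

$$S_i^*=S+2e_i'V_i+V_i'(I_d-H_{ii})V_i\le S+2e_i'V_i+\|V_i\|^2.$$

By (3),

$$\log\frac{\hat p_V(x_i|x_{-i})}{\hat p_R(x_i|x_{-i})}=\log\det(I_d+\partial_iV_i)-\frac k2\log\frac{S_i^*}{S}.$$

Use $\log t\le t-1$ and sum over $i$ to obtain (5). The last assertion follows from $|\sqrt{S_i^*}-\sqrt S|\le\|V_i\|$. □

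To first order, the sum of log determinants is $\operatorname{div}V$. In Stein's identity the divergence comes from integration by parts against a normal density. Here it comes from the Jacobian, which is why no distributional assumption is needed.

### 3.2 Proof of Theorem 1

Put $c=r/(2Nd)<1/2$ and $a=cs$, so that $V=ax$. On $\{S>0\}$ we have $0<s\le1$ and $\nabla s=2(e-sx)/\|x\|^2$. Hence

$$\det(I_d+\partial_iV_i)=(1+a)^d\Big(1+\frac{2cD_i}{1+a}\Big),\qquad D_i=\frac{x_i'(e_i-sx_i)}{\|x\|^2}.\tag{6}$$

Since $x'e=S$, we have $\sum_iD_i=0$ and $\|e-sx\|^2=s(1-s)\|x\|^2$. The Cauchy–Schwarz inequality gives $\sum_i|D_i|\le\sqrt{s(1-s)}$. The positive and negative terms contribute equally to this sum, so

$$|D_i|\le\tfrac12\sqrt{s(1-s)}\le\tfrac14,\qquad \sum_iD_i^2\le\tfrac12s(1-s).\tag{7}$$

The map $x_i\mapsto(1+a)x_i$ sends each ray from the origin into itself, with radial derivative $1+a+2cD_i\ge3/4$. It is therefore a bijection. By (6) and (7) its Jacobian lies in $[3/4,2^d]$, so it is a diffeomorphism. Also $\|V\|=c\sqrt{sS}\le\sqrt S/2$. All the conditions of Lemma 1 hold.

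We use $\log(1+a)\ge a-a^2/2$, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. With (6), (7) and $\sum_iD_i=0$, these give

$$\sum_i\log\det(I_d+\partial_iV_i)\ge Nd\Big(a-\frac{a^2}2\Big)-2c^2s(1-s).$$

Since $e'V=aS$ and $\|V\|^2=c^2sS$, inequality (5) yields

$$N\Gamma\ge rcs-c^2s\Big\{\frac{Nd}{2}s+2(1-s)+\frac k2\Big\}.$$

As $Nd\ge3$, the first two terms in braces sum to at most $(Nd+1)/2$. The third is at most $(Nd-1)/2$. Therefore

$$N\Gamma\ge cs(r-cNd)=\frac{r^2s}{4Nd}.\qquad\square$$

### 3.3 Proof of Theorem 2

Put $a=(r-2)/(rG)$ and $\tau=(1+16h/k)F/G\in[0,1)$. Differentiation gives $\nabla a=-2a\tau(u/\|u\|^2-e/S)$. Hence

$$B_i:=\partial_iV_i=a(A_i+C_i),\qquad A_i=H_{ii}-2\tau\frac{u_iu_i'}{\|u\|^2},\qquad C_i=2\tau\frac{u_ie_i'}{S}.$$

When $u=0$, the terms containing $\tau$ are zero. Since $\operatorname{tr}H=r$ and $u'e=0$,

$$\sum_i\operatorname{tr}B_i=a(r-2\tau)\ge a(r-2).\tag{8}$$

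Because $u$ lies in the range of $H$, we have $uu'\le\|u\|^2H$ in the order of symmetric matrices. Taking diagonal blocks gives

$$-H_{ii}\le A_i\le H_{ii},\qquad \|u_i\|^2\le h\|u\|^2.$$

An eigenvalue $\lambda$ of $A_i$ with unit eigenvector $w$ satisfies $|\lambda|\le w'H_{ii}w\le h$. Writing $\|\cdot\|_2$ for the Frobenius norm, we obtain

$$\|A_i\|\le h,\qquad\sum_i\|A_i\|_2^2\le h\sum_i\operatorname{tr}H_{ii}=hr,\qquad\sum_i\|C_i\|_2^2\le\frac{4h\|u\|^2}{S}=\frac{4hrF}{k}.\tag{9}$$

Now $G\ge4h$ and $G\ge F+16hr/k\ge8\sqrt{hrF/k}$. Thus, throughout $\{S>0\}$,

$$\|B_i\|\le\frac{h+2\sqrt{hrF/k}}{G}\le\frac12,\qquad \|V_i\|\le\frac{\sqrt{hrF/k}}{G}\sqrt S\le\frac{\sqrt S}{8}.$$

The map $x_i\mapsto x_i+V_i$ is the identity plus a smooth contraction. It is therefore a diffeomorphism, and its Jacobian lies in $[2^{-d},2^d]$. Lemma 1 applies.

For a real matrix with $\|B\|\le1/2$ and $j\ge2$, we have $|\operatorname{tr}B^j|\le2^{2-j}\|B\|_2^2$. The power series of the logarithm then gives

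$$\log\det(I_d+B)\ge\operatorname{tr}B-\|B\|_2^2.$$

By (9), $\sum_i\|B_i\|_2^2\le2a^2(hr+4hrF/k)$. Finally, $e'V=0$ and $k\|V\|^2/S=ra^2F$. Substituting these facts and (8) into (5), we find

$$N\Gamma\ge a(r-2)-\frac{ra^2}{2}\Big(F+4h+\frac{16hF}{k}\Big)\ge a(r-2)-\frac{ra^2G}{2}=\frac{(r-2)^2}{2rG}.\qquad\square$$

## 4 Proof of Theorem 3

### 4.1 Tilting and compatibility

We use two ways of improving a predictive density. The first is a Jensen argument of the kind that Li and Komaki (2026, Proposition 3.2) apply to sufficient statistics in Gamma models. Here it is applied to the data themselves.

**Lemma 2** *Let $p\in\mathcal P$, and let $\varphi$ be positive, bounded and symmetric. Then $q_i=p_i\varphi/P_i\varphi$ defines $q\in\mathcal P$ with $\Gamma(q,p)\ge\log(\varphi/P\varphi)$.*

*Proof* Normalization and symmetry are immediate. We have $\Gamma=\log\varphi-N^{-1}\sum_i\log P_i\varphi$, and the logarithm is concave. □

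The second moves probability around a cycle on which the conditionals are inconsistent. The first paragraph of its proof is the classical factorization of Brook (1964).

**Lemma 3** *If $p\in\mathcal P$ is compatible with no $m$, then it can be improved.*

*Proof* For $x,\tilde x\in\mathbb R^{Nd}$, consider the cube of points whose $i$th coordinate is $x_i$ or $\tilde x_i$ for each $i$. To an edge from $\xi$ to $\zeta$ in direction $i$, attach the ratio $p_i(\xi)/p_i(\zeta)$. Suppose that the product of the ratios around every two-dimensional face equals one for almost all $(x,\tilde x)$. Fix $\tilde x$ such that this holds for almost all $x$. Let $m(x)$ be the product along a path from $x$ to $\tilde x$ that changes each coordinate once. It does not depend on the order of the changes. Changing coordinate $i$ first shows that $m/p_i$ is free of $x_i$. So $p$ is compatible with $m$, contrary to assumption.

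By symmetry, the product around the face through $x$ in directions 1 and 2 therefore differs from one for a set of $(x,\tilde x_1,\tilde x_2)$ of positive measure. Fix a positive probability density $w$ on $\mathbb R^d$ and put $f_i(x)=p_i(x)/w(x_i)$. Replacing $p_i$ by $f_i$ does not change the product around a face.

On a face whose product is not one, label the corners $\xi_j$, $j\in\mathbb Z/4\mathbb Z$, in cyclic order. Let $i(j)\in\{1,2\}$ be the direction of the edge from $\xi_j$ to $\xi_{j+1}$, and put $\rho_j=f_{i(j)}(\xi_j)/f_{i(j)}(\xi_{j+1})$. Choose the orientation for which $\prod_j\rho_j>1$. The cyclic system

$$t_{j+1}=2+t_j/\rho_j$$

then has a unique solution, and every $t_j>2$. Define

$$U_{i(j)}(\xi_j)=-1/t_j,\qquad U_{i(j)}(\xi_{j+1})=\rho_j/t_j.$$

This assigns to each corner values $U_1,U_2>-1/2$, which do not depend on the starting corner. On faces with product one, set all the values to zero.

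At the two ends of an edge in direction $i$, the values of $f_iU_i$ are opposite. Their absolute value is at most half the sum of the two values of $f_i$. Moreover, on a face whose product is not one, putting $z=t_j/\rho_j$ gives

$$\{1+U_1(\xi_{j+1})\}\{1+U_2(\xi_{j+1})\}=\frac{(z+1)^2}{z(z+2)}>1.\tag{10}$$

Write $U_i(x;\tilde x_1,\tilde x_2)$ for the value at the corner $x$. Set $q_i=p_i$ for $i>2$, and

$$q_i(x)=p_i(x)\iint\{1+U_i(x;\tilde x_1,\tilde x_2)\}\,w(\tilde x_1)w(\tilde x_2)\,d\tilde x_1d\tilde x_2,\qquad i=1,2.$$

The function $f_iU_i$ is integrable against $w(x_i)w(\tilde x_1)w(\tilde x_2)$, and it changes sign when $x_i$ and $\tilde x_i$ are exchanged. Hence $\int q_i\,dx_i=1$. By Jensen's inequality and (10), $\sum_i\log(q_i/p_i)\ge0$, with strict inequality on a set of positive measure.

Finally, replace $q_i(x)$ by the average of $q_{\pi^{-1}(i)}(x_{\pi(1)},\dots,x_{\pi(N)})$ over all permutations $\pi$. This defines a member of $\mathcal P$, which improves $p$ by concavity of the logarithm. □

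### 4.2 Proof of Theorem 3

When $p$ is compatible with $m$, each $P_i$ preserves $M$-integrals. It is the orthogonal projection in $L^2(M)$ onto the functions free of $x_i$. In particular, $\mathcal E(\varphi)=\int\varphi(\varphi-P\varphi)\,dM$.

*Sufficiency in* (i). Let $m$ be recurrent and suppose that $\Gamma(q,p)\ge0$ a.e. Put

$$v_i=\min\{(q_i/p_i)^{1/2}-1,\ n\}.$$

Then $\sum_iv_i\ge0$. If no term is truncated, this is the inequality between arithmetic and geometric means. Otherwise one term equals $n$ and the other $n$ terms are at least $-1$. Also $P_i(1+v_i)^2\le1$, so $P_iv_i\le-\frac12P_i(v_i^2)$.

For $\varphi\in L^2(M)$, write $\delta_i=\varphi-P_i\varphi$. Then

$$\begin{aligned}\int\varphi^2v_i\,dM&=\int\{(P_i\varphi)^2v_i+2(P_i\varphi)\delta_iv_i+\delta_i^2v_i\}\,dM\\&\le\int\{-\tfrac14(P_i\varphi)^2v_i^2+(n+4)\delta_i^2\}\,dM,\end{aligned}$$

where we used $2(P_i\varphi)\delta_iv_i\le\frac14(P_i\varphi)^2v_i^2+4\delta_i^2$. Summing over $i$ gives

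$$\sum_i\int(P_i\varphi)^2v_i^2\,dM\le4(n+4)N\,\mathcal E(\varphi).$$

Take $\varphi=\varphi_j$ from Definition 1. By bounded convergence, $P_i\varphi_j\to1$ a.e. Fatou's lemma gives $v_i=0$ a.e., so $q=p$.

*Necessity in* (i). Let $p$ be unimprovable. By Lemma 3, it is compatible with some $m$. Choose a symmetric function $\eta$ with $0<\eta<1$ and $\int\eta\,dM<\infty$. For $0<\lambda\le1$, put

$$\varphi_\lambda=\sum_{j\ge0}\{\lambda(1-\eta)P\}^j\eta.$$

Induction on the partial sums shows that $0<\varphi_\lambda\le1$, and

$$\varphi_\lambda=\eta+\lambda(1-\eta)P\varphi_\lambda.\tag{11}$$

In particular, $\varphi_1-P\varphi_1=\eta(1-P\varphi_1)\ge0$. By Lemma 2 this difference must vanish a.e., so $\varphi_1=1$ a.e. Hence $\varphi_\lambda\uparrow1$ a.e. as $\lambda\uparrow1$.

For $\lambda<1$ we have $\int\varphi_\lambda\,dM\le(1-\lambda)^{-1}\int\eta\,dM$, so $\varphi_\lambda\in L^2(M)$. By (11) and dominated convergence,

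$$\mathcal E(\varphi_\lambda)=\int\varphi_\lambda(\varphi_\lambda-P\varphi_\lambda)\,dM\le\int\eta(1-P\varphi_\lambda)\,dM\to0.$$

Thus $m$ is recurrent.

*Proof of* (ii). Let $q$ improve $p$. We first make the gain positive a.e. Write $\Gamma=\Gamma(q,p)$, and let $Q_i$ and $Q$ be the operators associated with $q$. Put $K=e^{-\Gamma}Q$ and $\varphi=\sum_{j=0}^NK^j1$. Then

$$\varphi-K\varphi=1-K^{N+1}1\ge1-Q^N(e^{-\Gamma})>0\quad\text{a.e.}$$

The last inequality holds because $Q^N\ge N^{-N}Q_1\cdots Q_N$, and $Q_1\cdots Q_N$ has a positive transition density on $\mathbb R^{Nd}$. Applying Lemma 2 to $q$ and $\varphi$ gives $\tilde q\in\mathcal P$ with

$$\Gamma(\tilde q,p)\ge\Gamma+\log(\varphi/Q\varphi)=\log(\varphi/K\varphi)>0\quad\text{a.e.}$$

It remains to find an unimprovable member of the convex set $\mathcal C=\{q\in\mathcal P:\Gamma(q,\tilde q)\ge0\text{ a.e.}\}$. Let $\nu$ be the standard normal law on $\mathbb R^{Nd}$, and consider the bounded concave functional

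$$J(q)=\int\big[1-\exp\{-\Gamma(q,\tilde q)\}\big]\,d\nu,\qquad q\in\mathcal C.$$

By Komlós (1967), every sequence bounded in $L^1$ of a probability measure has a subsequence whose Cesàro means converge a.e. to an integrable limit. Apply this to $q(x_N|x_{-N})/w(x_N)$ along a maximizing sequence, where $w$ is the standard normal density on $\mathbb R^d$. These functions have norm one in $L^1(\nu)$.

By concavity, the Cesàro means of the densities again form a maximizing sequence in $\mathcal C$. Their limit $q^\infty$ is finite and symmetric, and $\prod_iq_i^\infty\ge\prod_i\tilde q_i>0$ a.e. Fatou's lemma gives $\int q_i^\infty dx_i\le1$, and bounded convergence gives $J(q^\infty)=\sup_{\mathcal C}J$. Normalizing $q^\infty$ can only increase it, and so produces a maximizer in $\mathcal C$. Any improvement of this maximizer would lie in $\mathcal C$ and have a larger value of $J$. Hence it is unimprovable. □

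### 4.3 Proof of Corollary 4

By Theorem 3, it suffices to show that any $m$ compatible with $p$ is not recurrent.

Let a map $g(y)=by+a$ act on all $N$ coordinates. By invariance, $m\circ g$ is also compatible with $p$. Hence $M(gA)=\chi(g)M(A)$ for all Borel sets $A$, where $\chi$ is a homomorphism into $(0,\infty)$. Translations are commutators, so $\chi(g)$ depends only on $b$. Let $\kappa$ be its value at $b=2$, fix a unit vector $\theta$, and put

$$T=\begin{cases}\{y\mapsto2y\},&\kappa>1,\\ \{y\mapsto y/2,\ y\mapsto(y+\theta)/2\},&\kappa\le1.\end{cases}$$

In both cases $\omega=|T|\chi(g)>1$ for $g\in T$. The set $T^j$ of $j$-fold products has $|T|^j$ elements. In the second case these are $y\mapsto2^{-j}(y+l\theta)$, $0\le l<2^j$.

For $g\in T$ and $0\le i\le N$, let $g^{[i]}$ apply $g$ to the first $i$ coordinates only. These finitely many maps are invertible and affine. We can therefore choose a bounded set $A$ of positive Lebesgue measure such that $m$ is bounded away from zero on $L=\bigcup_{g,i}g^{[i]}A$. Since $L$ is bounded, the sets $\gamma L$, $\gamma\in T^j$, have multiplicity of overlap bounded independently of $j$.

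For bounded $\varphi\in L^2(M)$, put

$$\psi=\sum_i(\varphi-P_i\varphi)^2,\qquad\Phi(\gamma)=\int_A\varphi(\gamma x)\,dx.$$

The points $\gamma g^{[i-1]}x$ and $\gamma g^{[i]}x$ differ only in coordinate $i$, so $P_i\varphi$ takes the same value at both. Telescoping gives

$$|\varphi(\gamma x)-\varphi(\gamma gx)|^2\le4N\sum_{i=0}^N\psi(\gamma g^{[i]}x).$$

Integrate over $A$, and use the Cauchy–Schwarz inequality and the lower bound for $m$ on $L$. With constants $C$ independent of $\gamma$ and $\varphi$, we obtain

$$|\Phi(\gamma)-\Phi(\gamma g)|^2\le\frac{C}{\chi(\gamma)}\int_{\gamma L}\psi\,dM,\qquad\text{and likewise}\qquad \Phi(\gamma)^2\le\frac{C}{\chi(\gamma)}\int_{\gamma L}\varphi^2dM.$$

Let $\Phi_j$ be the average of $\Phi$ over $T^j$. The bound on the overlap yields

$$|\Phi_j-\Phi_{j+1}|^2\le C\omega^{-j}\mathcal E(\varphi),\qquad \Phi_j^2\le C\omega^{-j}\int\varphi^2dM\to0.$$

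Summing over $j$, we get $|\int_A\varphi\,dx|=|\Phi_0|\le C\,\mathcal E(\varphi)^{1/2}$. No sequence as in Definition 1 can satisfy this inequality, so $m$ is not recurrent. □
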